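# Why Four? Optimality and Uniqueness of Reshaping Bounds on Singular Values of Convolution Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla and Feizi bound the spectral norm of a convolution layer with an $h\times w$ filter by $\sqrt{hw}$ times the smallest norm of four reshapings of the filter. We ask why there are four. Consider any bound given by the norm of a matrix with $hw$ blocks, each an arbitrary linear combination of the filter taps. We prove that it overestimates some layer by a factor of at least $\sqrt{hw}$, and that the optimal bounds correspond exactly to the tilings $A\oplus B$ of the filter window. Hence there are four optimal bounds if and only if $h$ and $w$ are prime. The same condition decides whether the tensor norm bound, the tightest reshaping bound known, is the best possible one. For composite sizes, a single new matrix can be exact where the tensor norm bound is too large by a factor $(hw)^{1/4}$. For Gaussian $h\times h$ filters with a fixed number of channels, a new tensor reshaping reduces the overestimate from $\Omega(\sqrt{h/\log h})$ to $O(\sqrt{\log\log h})$. Finally, three matrices of any fixed size cannot replace the four. To match the four on $n\times n$ inputs, the shorter side of the matrix needs exactly $n^2$ blocks if one matrix is used, and exactly $n$ blocks if two or three are used.

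## 1 Introduction

The Lipschitz constant of a convolution layer is the spectral norm of its Jacobian. It enters robustness certificates and generalization bounds, and it is often penalized during training. For circular padding it can be computed exactly from $n^2$ small matrices, where $n$ is the side of the input (Sedghi et al., 2019). Gram iteration speeds up this computation (Delattre et al., 2023).

Reshaping bounds remove the dependence on $n$. Miyato et al. (2018) used the norm of one flattening of the filter as a proxy, and Tsuzuku et al. (2018) obtained a guarantee by rescaling it. Singla & Feizi (2021) found four flattenings $R,S,T,U$ of a filter $L$ such that the norm of the Jacobian is at most
$$\mathrm{F4}(L)=\sqrt{hw}\,\min\big(\|R\|_2,\|S\|_2,\|T\|_2,\|U\|_2\big).$$
They observed that each of the four attains the minimum on some layer of a trained network. Yi (2020) treated zero padding. Grishina et al. (2024) improved F4 to $\mathrm{TN}(L)=\sqrt{hw}\,\|L\|_\sigma$, where $\|L\|_\sigma$ is the spectral norm of the filter as a four-way tensor.

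These works prove that particular rearrangements give upper bounds. They leave open whether the list is complete, whether it can be shortened, and whether mixing the weights before reshaping would help. To our knowledge these questions have not been studied.

The answer rests on tilings. If every position in the filter window is uniquely a sum $\alpha+\beta$ with $\alpha\in A$ and $\beta\in B$, then the norm of the Jacobian is at most
$$\sqrt{hw}\,\big\|[L_{\alpha+\beta}]_{\alpha\in A,\,\beta\in B}\big\|_2 .$$
This follows from the argument of Singla and Feizi. Our main result is the converse: among all linear ways of combining the taps into a matrix of this size, the tilings are the only ones with the optimal worst-case gap (Theorem 1). They are also the only valid norm-preserving maps into tensors of any order (Theorem 2). Table 1 lists the consequences for several filter sizes. We then show that the four bounds cannot be merged into three (Theorem 3), and we quantify how much the new bounds gain over TN (Lemma 1 and Theorem 4).

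| Filter size | Optimal matrix bounds | Is TN the best reshaping bound? |
|---|---|---|
| $2\times2$, $3\times3$, $5\times5$, $7\times7$ | 4 | yes |
| $4\times4$, $9\times9$ | 16 | no |
| $6\times6$, $15\times15$ | 36 | no |
| $8\times8$, $27\times27$ | 64 | no |

*Table 1: Consequences of Theorem 1 and Corollary 1.*

Several of our tools are classical. Tilings of intervals and boxes were classified by Long (1967) and Nathanson (1972). The nonnegative factors of $1+x+\dots+x^{h-1}$ were determined by Krasner & Ranulac (1937) and Raikov (1937). Our lower bound uses trace duality, as is common in operator space theory (Pisier, 2003), and its equality case resembles the equivalence theorem of Kiefer & Wolfowitz (1960). The fact that an exponential becomes a rank-one tensor when its index is split into digits underlies quantized tensor approximation (Khoromskij, 2011). The closest analogue of Theorem 3 that we know is that the complex space $\ell_1^2$ does not embed isometrically in any matrix algebra (Gupta, 2015).

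## 2 Notation

Let $h,w\ge2$ and $N=hw$. The window is $\Omega=\{0,\dots,h-1\}\times\{0,\dots,w-1\}$. A filter $L$ consists of taps $L_k\in\mathbb C^{c_{out}\times c_{in}}$, $k\in\Omega$. Its symbol is $G_L(z)=\sum_kL_kz^k$, where $z^k=z_1^{k_1}z_2^{k_2}$ and $z$ lies on the torus $\mathbb T^2$.

For $n>\max(h,w)$, let $J_n$ be the Jacobian of the circular, stride-one layer on $n\times n$ inputs. Its block in position $(x,y)$ is $L_{y-x}$, with indices modulo $n$ and zero taps outside $\Omega$. By Sedghi et al. (2019),
$$\|J_n\|_2=\max_{z_1^n=z_2^n=1}\|G_L(z)\|_2,\qquad\text{so}\qquad \mathrm{Lip}(L):=\sup_n\|J_n\|_2=\max_{z\in\mathbb T^2}\|G_L(z)\|_2 .$$
We write $\|\cdot\|_F$ for the Frobenius norm. For a tensor, $\|\cdot\|_\sigma$ is the largest modulus of its contraction with one complex unit vector per mode. Merging modes cannot decrease this norm.

**Schemes.** A *scheme* of shape $a\times b$ is a map
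$$\Phi(L)=\sum_{k\in\Omega}X_k\otimes L_k,\qquad X_k\in\mathbb C^{a\times b},$$
defined for all channel numbers. It is *valid* if $\mathrm{Lip}(L)\le\|\Phi(L)\|_2$ for all $L$. It is *$n$-valid* if $\|J_n\|_2\le\|\Phi(L)\|_2$ for all $L$. Its *gap* is $\sup_{L\ne0}\|\Phi(L)\|_2/\mathrm{Lip}(L)$.

If the $X_k$ are real, it suffices to test real filters. Indeed, the real filter with taps $\begin{bmatrix}\mathrm{Re}L_k&-\mathrm{Im}L_k\\ \mathrm{Im}L_k&\mathrm{Re}L_k\end{bmatrix}$ is unitarily equivalent to $L\oplus\bar L$. It therefore has the same $\|J_n\|_2$, $\|\Phi(L)\|_2$, F4 and TN as $L$. All schemes that we construct are real.

**Tilings.** For $A_1,\dots,A_r\subset\mathbb Z_{\ge0}^2$, we write $\Omega=A_1\oplus\dots\oplus A_r$ if addition is a bijection from $A_1\times\dots\times A_r$ onto $\Omega$. Each $A_i$ then contains $0$ and lies in $\Omega$. For a tiling with two parts, put
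$$M_{A,B}(L)=[L_{\alpha+\beta}]_{\alpha\in A,\,\beta\in B}.$$
The matrices $R,S,T,U$ arise by giving each axis of $\Omega$ entirely to $A$ or entirely to $B$. In that order, $A$ is the first axis, the second axis, $\{0\}$ and $\Omega$.

A *tiling reshaping* of $L$ is a tensor with entries $(L_{\alpha_1+\dots+\alpha_r})_{c,d}$. Its $i$-th mode carries the index $\alpha_i\in A_i$, and each of the channel indices $c,d$ is appended to one of the modes. Parts equal to $\{0\}$ are allowed, so $L$ itself is an example.

Finally, $H(m)$ is the number of ordered factorizations of $m$ into integers greater than $1$. For $m\ge2$, $H(m)=1$ exactly when $m$ is prime.

## 3 Main Results

We first determine the best schemes of the smallest possible size.

**Theorem 1.** *Every valid scheme of shape $a\times b$ has $ab\ge hw$. If $ab=hw$, its gap is at least $\sqrt{hw}$. Equality holds if and only if there are a tiling $\Omega=A\oplus B$ and unitary matrices $P,Q$ such that*
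$$\Phi(L)=\sqrt{hw}\,(P\otimes I)\,M_{A,B}(L)\,(Q\otimes I).$$
*These schemes give exactly $4H(h)H(w)$ different bounds. In particular, the four bounds of Singla and Feizi are the only optimal ones if and only if $h$ and $w$ are prime.*

The proof is in Appendix A. It constructs from each scheme a filter with at most $hw$ channels on which the scheme loses $\sqrt{hw}$. A direct sum of such filters shows that the minimum of finitely many valid schemes with $hw$ blocks also loses $\sqrt{hw}$.

A scheme treats all channels alike and produces a matrix. The next theorem drops both restrictions for maps that preserve the Frobenius norm. This class includes every placement of the weights in a zero-padded array, even after a unitary change of basis.

**Theorem 2.** *Fix $c_{out}$ and $c_{in}$. Let $\Psi$ be a linear map from complex filters to $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_r}$ with $\|\Psi(L)\|_F=\|L\|_F$. Then*
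$$\mathrm{Lip}(L)\le\sqrt{hw}\,\|\Psi(L)\|_\sigma\quad\text{for all }L$$
*if and only if $\Psi$ is a tiling reshaping followed by a linear isometric embedding of each mode.*

**Corollary 1.** *If $h$ and $w$ are prime, every bound in Theorem 2 is at least TN on every filter. Otherwise, one of them is at most TN on every filter and is strictly smaller on some filter.*

Both are proved in Appendix B.

We next ask whether fewer matrices suffice when they may be larger. Call $\min(a,b)$ the *width* of a scheme. A family of $n$-valid schemes $\Phi_1,\dots,\Phi_t$ *matches* a bound if $\min_i\|\Phi_i(L)\|_2$ is at most that bound for every $L$. The Jacobian itself is a scheme of width $n^2$, and it matches every upper bound on $\|J_n\|_2$.

**Theorem 3.** *Let $s(t,n)$ be the least $s$ such that some family of $t$ $n$-valid schemes of width at most $s$ matches F4. Then*
$$s(1,n)=n^2,\qquad s(2,n)=s(3,n)=n,\qquad s(4,n)\le\min(h,w).$$
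*With TN in place of F4, the least width is $n^2$ for every finite $t$.*

The proof is in Appendix C. Thus four is the least number of matrices that can match F4 with a size independent of the input. No finite family of such matrices can match TN.

### 3.1 Tightness analysis

None of the tilings is redundant, and the new ones can gain a polynomial factor.

**Lemma 1.** *Let $\Omega=A\oplus B$, and write $\mathcal B_{A,B}(L)=\sqrt{hw}\,\|M_{A,B}(L)\|_2$.*

1. *For every filter, $\mathrm{Lip}\le\mathcal B_{A,B}\le\sqrt{hw}\,\mathrm{Lip}$.*
2. *There is a nonzero real filter with $\mathcal B_{A,B}=\mathrm{Lip}$ and $\mathcal B_{A',B'}\ge\sqrt2\,\mathrm{Lip}$ for every other tiling $(A',B')$.*
3. *For every filter, $\mathrm{TN}\le\mathrm{F4}\le(hw)^{1/4}\mathcal B_{A,B}$. If $h=w$ is a square, both inequalities are equalities for some tiling and some nonzero real single-channel filter with $\mathcal B_{A,B}=\mathrm{Lip}$.*

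Up to a constant, the lower bound in Theorem 1 holds for arbitrary linear maps, including those that mix channels.

**Lemma 2.** *Fix $c_{out}$ and $c_{in}$. Let $\Phi$ be any linear map from complex filters to $p\times q$ matrices such that $\mathrm{Lip}(L)\le\|\Phi(L)\|_2\le D\,\mathrm{Lip}(L)$ for all $L$. If $pq=\rho\,hw\,c_{out}c_{in}$, then $D\ge\frac18\sqrt{hw/\rho}$.*

The proofs are in Appendices D and E.

### 3.2 Gradient computation

The matrix $M_{A,B}(L)$ contains each weight once. A power iteration therefore costs $O(hw\,c_{out}c_{in})$, as it does for $R,S,T,U$. Suppose the filter is real and the top singular value is simple, with singular vectors $u,v$. The gradient of $\mathcal B_{A,B}$ is then $\sqrt{hw}\,uv^T$, rearranged into the shape of the filter. So the training procedure of Singla and Feizi applies to the new matrices without change.

## 4 Comparison with existing methods

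Singla & Feizi (2021) and Grishina et al. (2024) both test tightness numerically on Gaussian filters. We make this comparison analytically.

Let $h=w$ and $s=\lceil\log_2h\rceil$. Pad the filter with zeros to size $2^s\times2^s$, and split both spatial indices into binary digits. This gives a tiling reshaping $\hat L$ with two channel modes and $2s$ modes of size $2$. Padding does not change the symbol, so Theorem 2 gives the *binary tensor bound*
$$\mathrm{Lip}(L)\le\mathrm{BT}(L):=2^s\|\hat L\|_\sigma .$$
If $h$ is a power of two, then $\mathrm{BT}\le\mathrm{TN}$ for every filter. Otherwise the prefactor $2^s$ exceeds $\sqrt{hw}$, so Corollary 1 does not apply, and BT can improve on TN even for prime $h$.

**Theorem 4.** *Let $h=w\ge3$ and $c=c_{out}+c_{in}$, and let the weights be independent $\mathcal N(0,1)$ variables. Up to absolute constants,*
$$\mathbb E\,\mathrm{Lip}\asymp h\sqrt{c+\log h},\qquad \mathbb E\,\mathrm{F4}\ge\mathbb E\,\mathrm{TN}\gtrsim h\sqrt{c+h},\qquad \mathbb E\,\mathrm{BT}\lesssim h\sqrt{c+\log h\,\log\log h}.$$

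The proof is in Appendix F. For bounded $c$, as in one channel of a depthwise layer, the expected TN is too large by a factor $\Omega(\sqrt{h/\log h})$. For BT the factor is $O(\sqrt{\log\log h})$.

Two qualifications apply. First, tensor spectral norms are NP-hard in general (Hillar & Lim, 2013), and the higher-order power method may return only a local maximum for TN or BT. The matrix bounds $\mathcal B_{A,B}$ do not have this problem.

Second, our lower bounds concern matrix dimensions rather than running time. Sampling the symbol on a fixed grid gives a larger, block-diagonal scheme whose gap tends to $1$ as the grid is refined (Pfister & Bresler, 2018). Theorem 3 is therefore a statement about matching F4 with no loss at all.

## 5 Conclusion

For prime filter sizes, the four bounds of Singla and Feizi are exactly the optimal schemes of minimal size, and TN is the best reshaping bound. For composite sizes, further tilings of the window give bounds of the same cost, which can be much tighter than both F4 and TN. For all $h,w\ge2$, three matrices can match the four only if one of them grows with the input. We have not tested the new bounds as regularizers.

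# Appendix

## A Proof of Theorem 1

We use Theorem 2 and Lemma 1, whose proofs do not depend on this one. For $a\times b$ matrices, let $(X,Y)=\sum_{i,j}X_{ij}Y_{ij}$ be the bilinear pairing.

**The dual filter.** A valid scheme is injective on single-channel filters. So the $X_k$ are linearly independent, and $ab\ge N$.

Suppose $ab=N$. Then the $X_k$ form a basis of $\mathbb C^{a\times b}$. Let $Y_k$ be the dual basis, so that $(X_k,Y_l)=\delta_{kl}$. Regard $Y=(Y_k)$ as a filter with $c_{out}=a$ and $c_{in}=b$, and let $W(z)=\sum_kY_kz^k$ be its symbol.

For every single-channel filter $f$, we have $(\Phi(f),W(z))=G_f(z)$. Fix $z$ and choose $f$ with $\Phi(f)=\overline{W(z)}$. Validity gives
$$\|W(z)\|_F^2=G_f(z)\le\|W(z)\|_2\le\|W(z)\|_F .$$
Therefore
$$\|W(z)\|_F\le1\ \text{ for all }z\in\mathbb T^2,\qquad\text{and so}\qquad \mathrm{Lip}(Y)\le1. \tag{1}$$

**The lower bound.** Let $D$ be the gap, and let $\eta_a=\sum_{i}e_i\otimes e_i\in\mathbb C^a\otimes\mathbb C^a$. On filters with $a\times b$ taps, define
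$$\ell(L)=\sum_k(X_k,L_k)=\eta_a^T\,\Phi(L)\,\eta_b .$$
Since $\|\eta_a\|\|\eta_b\|=\sqrt N$,
$$|\ell(L)|\le\sqrt N\,\|\Phi(L)\|_2\le\sqrt N\,D\,\mathrm{Lip}(L). \tag{2}$$
Now $\ell(Y)=N$. By (1) and (2), $\|\Phi(Y)\|_2\ge\sqrt N$ and $D\ge\sqrt N$.

**The equality case.** Suppose $D=\sqrt N$. By (2), $\ell/N$ lies in the unit ball of the norm dual to $\mathrm{Lip}$. This ball is the convex hull of the compact set of functionals $L\mapsto(Z,G_L(z))$, where $z\in\mathbb T^2$ and $Z$ has rank one with $\|Z\|_F=1$. So there are finitely many weights $\nu_j>0$ with sum $1$, points $\zeta_j\in\mathbb T^2$ and such matrices $Z_j$ with
$$\ell(L)=N\sum_j\nu_j\,(Z_j,G_L(\zeta_j)). \tag{3}$$

Taking $L=Y$ gives $\sum_j\nu_j(Z_j,W(\zeta_j))=1$. By (1), each pairing has modulus at most $1$, so each equals $1$. Equality in the Cauchy–Schwarz inequality forces $Z_j=\overline{W(\zeta_j)}$. Comparing the coefficients of $L_k$ in (3), we get
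$$X_k=N\sum_l\Gamma_{kl}\overline{Y_l},\qquad\text{where}\quad \Gamma_{kl}=\sum_j\nu_j\,\zeta_j^{\,k-l}. \tag{4}$$
The matrix $\Gamma$ is positive semidefinite and has trace $N$.

Let $K_{lm}=(\overline{Y_l},Y_m)$. Pairing (4) with $Y_m$ gives $I=N\Gamma K$, so $\Gamma$ is invertible. By Parseval's identity for the normalized measure on $\mathbb T^2$ and by (1),
$$\operatorname{tr}\Gamma^{-1}=N\operatorname{tr}K=N\int_{\mathbb T^2}\|W(z)\|_F^2\,dz\le N .$$
The $N$ positive eigenvalues of $\Gamma$ thus satisfy $\sum(\lambda+\lambda^{-1})\le2N$. Hence $\Gamma=I$, $K=I/N$ and $X_k=N\overline{Y_k}$.

It follows that the matrices $X_k/\sqrt N$ are orthonormal. Apply Theorem 2 to $\Psi=\Phi/\sqrt N$ with $r=2$ and $c_{out}=c_{in}=1$. It gives a tiling $\Omega=A\oplus B$ and isometries $V_1:\mathbb C^A\to\mathbb C^a$ and $V_2:\mathbb C^B\to\mathbb C^b$ with
$$X_{\alpha+\beta}=\sqrt N\,V_1e_\alpha e_\beta^TV_2^T .$$
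Since $|A||B|=ab$, both isometries are unitary. This is the stated form. Conversely, by Lemma 1(1), every scheme of this form is valid and has gap at most $\sqrt N$.

**Counting.** By Lemma 1(2), different tilings give different bounds. The tilings of a Cartesian product are exactly the products of tilings of its factors (Nathanson, 1972). For $m\ge2$, the interval $\{0,\dots,m-1\}$ has $H(m)$ unordered tilings with two parts (Long, 1967), and hence $2H(m)$ ordered ones. This gives $4H(h)H(w)$ bounds. ∎

## B Proof of Theorem 2 and Corollary 1

Let $d_m(x)=1+x+\dots+x^{m-1}$. We include a proof of the following classical fact.

**Lemma 3** (Krasner & Ranulac, 1937; Raikov, 1937). *If $pq=d_m$, where $p$ and $q$ have nonnegative coefficients and $p(0)=q(0)=1$, then all their coefficients are $0$ or $1$.*

*Proof.* The polynomial $p$ is a product of factors of the form $1+x$ and $1-2x\cos\theta+x^2$. So $p_j=p_{e-j}$, where $e=\deg p$. The coefficient of $x^e$ in $pq$ is then $1=\sum_jp_jq_j$, which forces $p_jq_j=0$ for $j\ge1$. For $1\le j<m$,
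$$p_j+q_j=1-\sum_{0<i<j}p_iq_{j-i}.$$
By induction, the right side is an integer that is at most $1$. As $p_j,q_j\ge0$ and one of them vanishes, both lie in $\{0,1\}$. ∎

**Sufficiency.** For unit vectors $u,v$, the number $u^TG_L(z)v$ is a contraction of the tiling reshaping. In mode $i$ one uses the vector $(z^\alpha)_{\alpha\in A_i}$, tensored with $u$ or $v$ if the corresponding channel index is present. The norms of these vectors have product $\prod_i|A_i|^{1/2}=\sqrt N$. Isometric embeddings of the modes preserve $\|\cdot\|_\sigma$, so the bound follows.

**Necessity.** Consider the tensor-valued polynomial
$$f(z,u,v)=\Psi\big((z^kuv^T)_{k\in\Omega}\big),\qquad u\in\mathbb C^{c_{out}},\ v\in\mathbb C^{c_{in}}.$$
If a channel number is $1$, set the corresponding variable to $1$ and omit it below. The coefficients of $f$ are the images of the standard basis under $\Psi$, so they are orthonormal.

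*Step 1: $f$ factors.* For $z\in\mathbb T^2$, the filter $(z^kuv^T)_k$ has Frobenius norm $\sqrt N\|u\|\|v\|$ and $\mathrm{Lip}=N\|u\|\|v\|$. The assumed bound gives $\|f\|_\sigma\ge\|f\|_F$. So $f(z,u,v)$ has rank at most one.

The $2\times2$ minors of the flattenings of $f$ are polynomials that vanish whenever $z\in\mathbb T^2$. They therefore vanish identically, and $f$ has rank one over the field of rational functions. Write $f=g\,f_1\otimes\dots\otimes f_r$, where $g$ is a rational function and each $f_i$ is a polynomial vector whose entries have no common factor. The entries of $f_1\otimes\dots\otimes f_r$ have no common factor either. So $g$ is a polynomial, and we absorb it into $f_1$.

*Step 2: each factor has orthogonal coefficients.* Introduce independent variables $z',u',v'$, and put
$$K_i=f_i(z,u,v)^T\,\bar f_i(z',u',v'),$$
where the bar conjugates coefficients. The coefficient matrix of $K_i$ is the Gram matrix of the coefficient vectors of $f_i$. Since the coefficients of $f$ are orthonormal,
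$$\prod_iK_i=d_h(z_1z_1')\,d_w(z_2z_2')\,(u^Tu')\,(v^Tv').$$
The irreducible factors on the right are $u^Tu'$, $v^Tv'$, and polynomials $z_jz_j'-\omega$ with $\omega$ a root of unity. By unique factorization,
$$K_i=\gamma_i\,p_i(z_1z_1')\,q_i(z_2z_2')\,(u^Tu')^{\epsilon_i}(v^Tv')^{\delta_i}. \tag{5}$$
Here $p_i(0)=q_i(0)=1$, $\prod p_i=d_h$, $\prod q_i=d_w$ and $\prod\gamma_i=1$. Exactly one $\epsilon_i$ and one $\delta_i$ equal $1$, and the others are $0$.

By (5), each Gram matrix is diagonal. Its diagonal entries are nonnegative, so $\gamma_i>0$ and $p_i,q_i$ have nonnegative coefficients. Rescaling the $f_i$, we may assume $\gamma_i=1$.

*Step 3: the supports form a tiling.* Apply Lemma 3 to $p_i$ and $\prod_{j\ne i}p_j$, and likewise to $q_i$. All coefficients of $p_i$ and $q_i$ are $0$ or $1$. Hence the sets $A_i=\operatorname{supp}p_i\times\operatorname{supp}q_i$ tile $\Omega$.

By (5), the nonzero coefficient vectors of $f_i$ are orthonormal. They are indexed by $A_i$, together with the output channel if $\epsilon_i=1$ and the input channel if $\delta_i=1$. They define an isometric embedding of mode $i$. Comparing coefficients in $f=f_1\otimes\dots\otimes f_r$ shows that $\Psi$ has the stated form. ∎

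**Proof of Corollary 1.** In the proof above, the support sizes of the $p_i$ multiply to $h$, and those of the $q_i$ multiply to $w$. If $h$ and $w$ are prime, each axis therefore lies entirely in one mode. The reshaping only merges modes of $L$, so its spectral norm is at least $\|L\|_\sigma$.

Otherwise, say $h=h_1h_2$ with $h_1,h_2\ge2$. Split the first spatial index as $i+h_1j$, with $0\le i<h_1$ and $0\le j<h_2$. This five-way tiling reshaping has spectral norm at most $\|L\|_\sigma$. Take a filter whose only nonzero weights are ones at positions $(0,0)$ and $(h_1+1,0)$ in a single pair of channels. The two norms are then $1$ and $\sqrt2$. ∎

## C Proof of Theorem 3

We use the factorization theorem for completely bounded maps (Paulsen, 2002, Theorem 8.4) in the following form. Suppose $\Theta:\mathbb C^{p\times q}\to\mathbb C^{a\times b}$ is linear and $\Theta\otimes\mathrm{id}$ is a contraction in spectral norm for blocks of every size. Then there are a Hilbert space $\mathcal H$ and contractions $V_1:\mathbb C^a\to\mathbb C^p\otimes\mathcal H$ and $V_2:\mathbb C^b\to\mathbb C^q\otimes\mathcal H$ with
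$$\Theta(M)=V_1^*(M\otimes I)V_2 .$$
The rectangular case follows from the square case by padding with zeros.

Say that a bound $\mathcal B$ *dominates* $\Phi$ if $\|\Phi(L)\|_2\le\mathcal B(L)$ for all $L$.

**Step 1: reduction to one scheme.** Let $\mathcal B$ be a tiling bound $\mathcal B_{A,B}$ or TN. On a direct sum of filters over channels, $\mathcal B$ equals its largest value on the summands. For TN this holds because
$$\|L\|_\sigma=\max_{\|x\|=\|y\|=1}\Big\|\sum_{l,m}x_ly_mL_{(l,m)}\Big\|_2 .$$
The norm of any scheme has the same property.

Suppose $\Phi_1,\dots,\Phi_t$ match $\mathcal B$ but $\mathcal B$ dominates none of them. Choose filters $L^i$ with $\mathcal B(L^i)=1<\|\Phi_i(L^i)\|_2$. Their direct sum $L$ has $\mathcal B(L)=1<\min_i\|\Phi_i(L)\|_2$, a contradiction. So $\mathcal B$ dominates some $\Phi_i$.

**Step 2: an identity for singular vectors.** Let $\Phi$ be $n$-valid and dominated by $\mathcal B_{A,B}$. For a grid point $z$, meaning $z_1^n=z_2^n=1$, consider the single-channel filter $f^z_k=\bar z^k/N$. Then
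$$\sqrt N\,M_{A,B}(f^z)=p_zq_z^*,\qquad p_z=|A|^{-1/2}(\bar z^\alpha)_{\alpha\in A},\quad q_z=|B|^{-1/2}(z^\beta)_{\beta\in B}.$$
Since $G_{f^z}(z)=1$, $n$-validity and domination give $\|\Phi(f^z)\|_2=1$. Choose unit vectors $u_z\in\mathbb C^a$ and $v_z\in\mathbb C^b$ with $u_z^*\Phi(f^z)v_z=1$. This choice does not involve the tiling.

Define $\Theta$ by $\Theta(\sqrt N M_{A,B}(f))=\Phi(f)$ for single-channel $f$. Domination is exactly the hypothesis of the factorization theorem. Hence
$$1=\big\langle(p_z^*\otimes I)V_1u_z,\ (q_z^*\otimes I)V_2v_z\big\rangle .$$
Both vectors have norm at most $1$, so they equal a common unit vector $\xi_z$. It follows that $V_1u_z=p_z\otimes\xi_z$ and $V_2v_z=q_z\otimes\xi_z$.

A contraction $V$ with $\|Vu\|=\|u\|$ satisfies $V^*Vu=u$. So for any two grid points $z,\zeta$,
$$\langle u_z,u_\zeta\rangle=\langle p_z,p_\zeta\rangle\langle\xi_z,\xi_\zeta\rangle,\qquad \langle v_z,v_\zeta\rangle=\langle q_z,q_\zeta\rangle\langle\xi_z,\xi_\zeta\rangle .$$
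With $\kappa_A=|A|^{-1}\big|\sum_{\alpha\in A}z^\alpha\bar\zeta^\alpha\big|$, and $\kappa_B$ defined likewise, we obtain
$$\kappa_B\,|\langle u_z,u_\zeta\rangle|=\kappa_A\,|\langle v_z,v_\zeta\rangle|. \tag{6}$$

**Step 3: lower bounds.** Suppose (6) holds both with $(\kappa_A,\kappa_B)=(1,\kappa)$ and with $(\kappa_A,\kappa_B)=(\kappa,1)$, where $\kappa<1$. Then both inner products vanish.

If the $T$ and $U$ bounds both dominate $\Phi$, this happens for all $z\ne\zeta$, with $\kappa=\kappa_\Omega$. Here $\kappa_\Omega<1$ because $h,w\ge2$. So $\mathbb C^a$ and $\mathbb C^b$ each contain $n^2$ orthonormal vectors, and the width is at least $n^2$. This applies to a single scheme matching F4. By Step 1, it also applies to some member of any finite family matching TN. The Jacobian attains width $n^2$ in both cases.

Now let $t\le3$ schemes match F4. By Step 1, each of the four bounds dominates one of the schemes. So two of the bounds dominate the same scheme. Their tilings assign some axis, say the first, to opposite parts. Take distinct grid points $z=(z_1,1)$ and $\zeta=(\zeta_1,1)$. The two tilings give the pairs $(1,\kappa)$ and $(\kappa,1)$, with $\kappa=|d_h(z_1\bar\zeta_1)|/h<1$. This yields $n$ orthonormal vectors on each side, so the width is at least $n$.

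**Step 4: two schemes of width $n$.** Let $C$ be the $n\times n$ cyclic shift, and let $e_0,\dots,e_{w-1}$ be the standard basis of $\mathbb R^w$. Define $\Phi_1$ by $X_{(l,m)}=\sqrt w\,C^l\otimes e_m^T$, and $\Phi_2$ by $X_{(l,m)}=\sqrt w\,C^l\otimes e_m$. Both have width $n$.

Let $\mathrm{row}(x)$ and $\mathrm{col}(x)$ be the block row and block column formed from the $w$ matrices $\sum_lx^lL_{(l,m)}$. Diagonalizing $C$ gives
$$\|\Phi_1(L)\|_2=\sqrt w\max_{x^n=1}\|\mathrm{row}(x)\|_2,\qquad \|\Phi_2(L)\|_2=\sqrt w\max_{x^n=1}\|\mathrm{col}(x)\|_2 .$$
Write $\chi_j(x)=(1,x,\dots,x^{j-1})^T$. Both schemes are $n$-valid, because
$$G_L(z)=\mathrm{row}(z_1)(\chi_w(z_2)\otimes I)=(\chi_w(z_2)^T\otimes I)\,\mathrm{col}(z_1).$$
With the taps of $T$ and $U$ in lexicographic order, we also have
$$\mathrm{row}(x)=(\chi_h(x)^T\otimes I)R=T(\chi_h(x)\otimes I),\qquad \mathrm{col}(x)=S(\chi_h(x)\otimes I)=(\chi_h(x)^T\otimes I)U .$$
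So the $R$ and $T$ bounds dominate $\Phi_1$, and the $S$ and $U$ bounds dominate $\Phi_2$. The pair matches F4, which proves $s(2,n)=s(3,n)=n$.

Finally, the four original schemes have width at most $\min(h,w)$. ∎

## D Proof of Lemma 1

**Part 1.** The first inequality is the sufficiency part of Theorem 2. For the second, $M_{A,B}(L)$ is the submatrix of $J_n$ with block rows $-A$ and block columns $B$.

**Part 2.** Index the output channels by $B$ and the input channels by $A$, and put $L_{\alpha+\beta}=e_\beta e_\alpha^T$. Then $G_L(1,1)$ is the all-ones matrix, which has norm $\sqrt N$.

The entry of $M_{A',B'}(L)$ in row $(\alpha',\beta)$ and column $(\beta',\alpha)$ is $1$ if $\alpha'+\beta'=\alpha+\beta$, and $0$ otherwise. For $(A',B')=(A,B)$ this is a permutation matrix. So $\mathcal B_{A,B}(L)=\mathrm{Lip}(L)=\sqrt N$.

Now take another tiling. The rows $(x,x)$ with $x\in A'\cap B$ and the columns $(y,y)$ with $y\in B'\cap A$ form an all-ones submatrix. Both intersections contain $0$. It suffices to find a nonzero point in one of them, since the submatrix then has norm at least $\sqrt2$.

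Let $k$ be the lexicographically first point of $(A\triangle A')\cup(B\triangle B')$. By symmetry, assume $k\in A\setminus A'$. Write $k=\alpha'+\beta'$ with $\alpha'\in A'$ and $\beta'\in B'$. Then $\beta'\ne0$. If also $\alpha'\ne0$, both summands precede $k$, so they lie in $A$ and $B$ respectively. This contradicts the uniqueness of the representation $k=k+0$. Hence $k=\beta'\in B'\cap A$.

**Part 3.** The matrix $TT^*=\sum_kL_kL_k^*$ is the sum of the $|A|$ diagonal blocks of $M_{A,B}M_{A,B}^*$. So $\|T\|_2\le|A|^{1/2}\|M_{A,B}\|_2$. Similarly, $\|U\|_2\le|B|^{1/2}\|M_{A,B}\|_2$. The upper bound on F4 follows from $\min(|A|,|B|)\le\sqrt N$. The inequality $\mathrm{TN}\le\mathrm{F4}$ follows by merging modes.

For equality, let $h=w=m^2$, $A=\{0,\dots,m-1\}^2$ and $B=\{m\alpha:\alpha\in A\}$. Let $Q$ be any real orthogonal $m\times m$ matrix that fixes the all-ones vector. Put $g_{i+mj}=Q_{ij}$ and $L_{(l,l')}=g_lg_{l'}$.

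Then $M_{A,B}(L)=Q\otimes Q$ and $G_L(1,1)=m^2$, so $\mathcal B_{A,B}(L)=\mathrm{Lip}(L)=m^2$. As a four-way tensor, $L$ has rank one and Frobenius norm $m$. So $\mathrm{TN}(L)=\mathrm{F4}(L)=m^3$. ∎

## E Proof of Lemma 2

Let $s=\lceil h/2\rceil$ and $\omega=e^{2\pi i/s}$. On the unit circle, the shifted Fejér kernels
$$x^{s-1}\,\big|d_s(x\omega^{-j})/s\big|^2,\qquad 0\le j<s,$$
are polynomials of degree $2s-2\le h-1$. Their moduli sum to $1$ by Parseval's identity, and the $j$-th has modulus $1$ at $\omega^j$. Multiply them by the analogous polynomials in the second variable. This gives at least $N/4$ scalar symbols $F_j$, with frequencies in $\Omega$, such that $\sum_j|F_j|=1$ and $\max|F_j|=1$ on $\mathbb T^2$.

Identify filters with their symbols. For sign vectors $x\in\{\pm1\}^p$ and $y\in\{\pm1\}^q$, let $Z_j(x,y)$ be the $c_{out}\times c_{in}$ matrix with entries $x^T\Phi(F_je_ce_d^T)y$. If $\|C_j\|_F\le1$ for all $j$, then $\mathrm{Lip}(\sum_jF_jC_j)\le1$. Maximizing $|x^T\Phi(\sum_jF_jC_j)y|$ over such $C_j$ gives
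$$\sum_j\|Z_j(x,y)\|_F\le D\sqrt{pq}. \tag{7}$$

Now let $x$ and $y$ be independent and uniformly random. Since $\mathrm{Lip}(F_je_ce_d^T)=1$,
$$\mathbb E\|Z_j\|_F^2=\sum_{c,d}\|\Phi(F_je_ce_d^T)\|_F^2\ge c_{out}c_{in}.$$
For a Rademacher sum in any normed space, the $L_2$ norm is at most $\sqrt2$ times the $L_1$ norm (Latała & Oleszkiewicz, 1994). Apply this first in $y$, and then in $x$ with values in $L_2(y)$. We get $\mathbb E\|Z_j\|_F\ge\frac12\sqrt{c_{out}c_{in}}$. Taking expectations in (7) gives $D\sqrt{pq}\ge\frac N8\sqrt{c_{out}c_{in}}$, which is the claim. ∎

## F Proof of Theorem 4

We use standard Gaussian and covering estimates (Vershynin, 2018). For $x\in\mathbb C^\Omega$, write $L[x]=\sum_kx_kL_k$. If $\|x\|\le1$, then
$$\mathbb E\|L[x]\|_2\le(\|\mathrm{Re}\,x\|+\|\mathrm{Im}\,x\|)(\sqrt{c_{out}}+\sqrt{c_{in}})\le2\sqrt c,$$
and $\|L[x]\|_2$ is a $1$-Lipschitz function of the weights. By Gaussian concentration, every finite set $\mathcal X$ of such vectors satisfies
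$$\mathbb E\max_{x\in\mathcal X}\|L[x]\|_2\le2\sqrt c+\sqrt{2\log|\mathcal X|}. \tag{8}$$

**The binary tensor bound.** The norm $\|\hat L\|_\sigma$ is the maximum of $\|L[x]\|_2$, where $x$ is the restriction to $\Omega$ of a tensor product of $2s$ unit vectors in $\mathbb C^2$. The unit sphere of $\mathbb C^2$ has a $1/(4s)$-net with at most $(1+8s)^4$ points. Replacing the $2s$ vectors by net points, one at a time, changes $\|L[x]\|_2$ by at most $\frac12\|\hat L\|_\sigma$ in total. So $\|\hat L\|_\sigma$ is at most twice the maximum over the product net. By (8) and $2^s<2h$,
$$\mathbb E\,\mathrm{BT}\le4h\Big(2\sqrt c+4\sqrt{s\log(1+8s)}\Big)\lesssim h\sqrt{c+\log h\,\log\log h}.$$

**The exact norm.** Let $\chi(z)=(z^k)_{k\in\Omega}$, so that $\|\chi(z)\|=h$ and $G_L(z)=L[\chi(z)]$. We have
$$\|\chi(z)-\chi(\zeta)\|\le h^2\big(|z_1-\zeta_1|+|z_2-\zeta_2|\big).$$
So there is a grid of $O(h^4)$ points $\zeta$ such that every $\chi(z)$ is within $1/2$ of some $\chi(\zeta)$. By Lemma 1(1), $\|L[x]\|_2\le\|x\|\|T\|_2\le\|x\|\,\mathrm{Lip}(L)$. Hence $\mathrm{Lip}(L)$ is at most twice the maximum of $\|G_L\|_2$ over the grid. Now (8) gives $\mathbb E\,\mathrm{Lip}\lesssim h\sqrt{c+\log h}$.

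For the lower bound, $G_L(1,1)$ has independent $\mathcal N(0,h^2)$ entries, so $\mathbb E\,\mathrm{Lip}\gtrsim h\sqrt c$. Next, fix one entry of $G_L$. Its real parts at the points $(e^{2\pi ij/h},1)$, $1\le j<h/2$, are independent $\mathcal N(0,h^2/2)$ variables. There are at least $h/4$ of them, so $\mathbb E\,\mathrm{Lip}\gtrsim h\sqrt{\log h}$.

**The tensor norm bound.** Fixing both channel indices leaves an $h\times h$ standard Gaussian matrix. Its spectral norm is at most $\|L\|_\sigma$ and has expectation $\gtrsim\sqrt h$. Thus $\mathbb E\,\mathrm{TN}\gtrsim h\sqrt h$. Also $\mathbb E\,\mathrm{TN}\ge\mathbb E\,\mathrm{Lip}\gtrsim h\sqrt c$. Together these give $\mathbb E\,\mathrm{TN}\gtrsim h\sqrt{c+h}$. ∎
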